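# The Price of Constant Weights in Generalized Lyapunov Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized Lyapunov function certifies stability through a weighted decrease over $M$ steps. Its weights can be learned as functions of the state, but they are frozen to constants when the certificate must be formally verified. We determine how much longer the horizon must be after freezing. For linear systems and quadratic certificates with decrease margin $\alpha\le 1/2$, nothing is lost when $M\le2$ or the state is planar. For every $M\ge3$, the worst-case horizon is $\Theta(M\log M/\alpha)$, independently of the dimension and of the size of the transients. For fixed $\alpha$ we find the sharp leading constant and attain it with the value function of a three-state discounted LQR problem. The factor $1/\alpha$ is essentially unavoidable for any tractable method: unless $\mathrm P=\mathrm{NP}$, the shortest state-dependent horizon cannot be approximated within $\alpha^{-1+\epsilon}$. For discounted value functions of nonlinear systems, we determine the worst-case horizon up to an additive $2M$ and show that it is quadratic in $M$.

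## 1 Introduction

Multi-step Lyapunov conditions allow a certificate to increase for a while, provided that a weighted average of its next $M$ values is below its current value. Long et al. (2025) use such conditions to certify reinforcement learning policies, and they use two versions. For a pre-trained policy, a network selects the weights at each state, and the decrease is checked on samples. For formal verification, the weights are constants. Their linear matrix inequalities (LMIs) and their explicit one-step Lyapunov function also require constant weights.

This raises a question about the relation between the two versions. *If a function decreases with state-dependent weights over $M$ steps, how many steps does the same function need with constant weights?*

A direct estimate is available. If the function can grow by a factor $L$ in one step, a transient can amplify it by $L^{M-1}$. Waiting for the margin $\alpha$ to absorb this takes about $M^2\ln L/\alpha$ steps. We show that this estimate is asymptotically correct for nonlinear value functions. For linear systems, $L$ disappears from the bound and $M^2$ becomes $M\ln M$.

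**Contributions.**

- For linear systems and quadratic certificates, we show that freezing is lossless if $M\le2$ or the dimension is at most two. With three steps and three states, the loss is unbounded as $\alpha\to0$.
- We prove that the worst-case horizon for linear systems is $\Theta(M\log M/\alpha)$. For fixed $\alpha$, it is asymptotic to $2M\ln M/|\ln(1-\alpha)|$.
- We prove that no polynomial-time test has a substantially better dependence on $\alpha$ than constant weights, unless $\mathrm P=\mathrm{NP}$. This addresses the choice of the shortest horizon, which Long et al. leave open.
- We determine the worst-case horizon for nonlinear discounted value functions up to $2M$ steps, for every discount factor.

**Related Work.** Non-monotonic Lyapunov conditions with constant coefficients were studied by Ahmadi and Parrilo (2008), and conditions on a single future step by Geiselhart et al. (2014). The weighted-average condition is due to Fürnsinn et al. (2023). For stable linear systems, Fürnsinn et al. (2024, Theorem 3.1) prove that constant weights exist at some sufficiently large horizon, without bounding it.

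State-dependent weights amount to taking a minimum over a time window. This condition also appears in generalized contraction principles (Merryfield and Stein, 2002) and in recurrent Lyapunov functions (Siegelmann et al., 2026). The overshoot bound in Theorem 3 of the latter work is a continuous-time counterpart of the direct estimate above.

Our upper bound uses the plank theorem of Ball (1991). The idea of applying it to powers of an operator is taken from Müller and Vršovský (2009), who used it to produce orbits tending to infinity. The closest static result is by Luo et al. (2007), who find a tight gap of order $M^2$ for the semidefinite relaxation of an NP-hard problem with $M$ real quadratic constraints. Static examples do not by themselves bound a horizon from below. Here all constraints come from the powers of one matrix, and the obstruction must persist far beyond the first $M$ steps. We know of no earlier sharp comparison of the two horizons.

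## 2 Problem Formulation

Consider a closed-loop system $x_{j+1}=f(x_j)$ on $\mathbb R^n$ with $f(0)=0$, and a continuous positive definite function $V$. Write $x_j=f^j(x)$. For a margin $\alpha\in(0,1)$, set
$$\theta=1-\alpha,\qquad \lambda=-\ln(1-\alpha).$$
Note that $\alpha\le\lambda\le2\alpha$ when $\alpha\le1/2$.

**Definition 2.1 (Certificate with State-Dependent Weights).** The function $V$ is an *$(M,\alpha)$-certificate* if, for each $x$, there are weights $\sigma_j(x)\ge0$ with $\sum_{j=1}^M\sigma_j(x)\ge M$ and
$$\frac1M\sum_{j=1}^M\sigma_j(x)V(x_j)\le\theta V(x).\tag{1}$$

This is the condition used for training by Long et al. (2025, Section 5). The weights can always be scaled down to sum to $M$. Placing all the weight on the best step shows that the definition is equivalent to
$$\min_{1\le j\le M}V(x_j)\le\theta V(x)\quad\text{for all }x.\tag{2}$$

**Definition 2.2 (Minimal Horizons).** Let $M^*$, $N^*$ and $K^*$ be the least positive integers $m$ for which, respectively:

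- $\min_{1\le j\le m}V(x_j)<V(x)$ for all $x\ne0$;
- some constants $\sigma_j\ge0$ with sum $m$ satisfy $\frac1m\sum_{j=1}^m\sigma_jV(x_j)<V(x)$ for all $x\ne0$;
- $V(x_m)<V(x)$ for all $x\ne0$.

These correspond to state-dependent weights, constant weights and a single weight, so $M^*\le N^*\le K^*$. For a class $\mathcal C$ of pairs $(f,V)$, we study
$$N_{\mathcal C}(M,\alpha)=\sup\{N^*:(f,V)\in\mathcal C,\ V\text{ is an }(M,\alpha)\text{-certificate}\}.$$

Two elementary facts are used throughout.

**Lemma 2.3 (Return Times and Obstructions).**

(a) If $V$ is an $(M,\alpha)$-certificate, each $x$ has *return times* $0=\tau_0<\tau_1<\cdots$ with $\tau_{m+1}-\tau_m\le M$ and $V(x_{\tau_m})\le\theta^mV(x)$.

(b) If nonzero states $x^1,\dots,x^r$ satisfy $\sum_lV(f^j(x^l))\ge\sum_lV(x^l)$ for all integers $1\le j\le t$, then $N^*>t$.

Part (a) follows by iterating (2). For (b), a constant-weight decrease summed over the states $x^l$ would contradict the hypothesis.

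## 3 Constant Weights for Linear Systems

Let $f(x)=Fx$. The class $\mathrm{quad}$ consists of the pairs with $V(x)=x^\top Px$ and $P\succ0$, in any dimension. It includes LQR value functions with positive definite quadratic residuals. The larger class $\mathrm{norm}$ allows $V(x)=\|x\|^2$ for any norm.

**Theorem 3.1 (Lossless Cases).** Let $V$ be a quadratic $(M,\alpha)$-certificate for a linear system on $\mathbb R^n$. If $M\le2$ or $n\le2$, then (1) holds with constant weights and the same $M$ and $\alpha$.

The proof is in Appendix A. The next example, verified in the same appendix, shows that these are the only lossless cases. We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$.

**Example 3.2 (Three Steps and Three States).** Let
$$F(z,w)=e^{-h/40}\big(e^{2\pi i/3}z,\ e^{-h}w\big),\qquad V(z,w)=(\operatorname{Re}z+w)^2+|z|^2+3w^2.$$
For all small $h>0$, the function $V$ is a $(3,h/20)$-certificate. However, $N^*>t_0/h$ for a constant $t_0>0$.

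Thus no bound in terms of $M$ alone is possible. The margin is the only other quantity needed.

**Theorem 3.3 (Dimension-Free Horizon Bound).** If the square of a norm is an $(M,\alpha)$-certificate for a linear system, then
$$N^*\le K^*\le M\left(\left\lfloor\frac{2\ln M}{\lambda}\right\rfloor+1\right).\tag{3}$$

Appendix B contains the proof. The bound uses a single weight, so one might expect general constant weights to do much better. In the worst case they do not.

**Theorem 3.4 (Sharpness).** There are absolute constants $c,C>0$ such that the following hold for all $M\ge3$ and $0<\alpha\le1/2$.

(a) The worst-case horizons satisfy
$$c\,\frac{M\ln M}{\alpha}\le N_{\rm quad}(M,\alpha)\le N_{\rm norm}(M,\alpha)\le3\,\frac{M\ln M}{\alpha}.$$

(b) More precisely,
$$N_{\rm quad}(M,\alpha)\ge\frac M\lambda\Big(\ln\max\{M,\alpha M^2\}-C\ln\ln M\Big),\tag{4}$$
$$N_{\rm norm}(M,\alpha)\ge\frac M\lambda\big(2\ln M-C\ln\ln M\big).\tag{5}$$
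All lower bounds in (a) and (b) hold already in dimension three.

(c) Fix $\gamma\in(0,1)$. For $M\ge M_0(\gamma)$, the pair realizing (4) can be taken to be the optimal closed loop and optimal value function of an LQR problem with discount $\gamma$ and positive definite cost matrices.

The proof is in Appendix C. Combining (3) and (4) gives, for every fixed $\alpha\le1/2$,
$$N_{\rm quad}(M,\alpha)=(2+o(1))\frac{M\ln M}{\lambda}\qquad(M\to\infty).\tag{6}$$
For $N_{\rm norm}$, the same formula holds uniformly in $\alpha\le1/2$.

**Remark 3.5 (Source of the Gap).** In the extremal examples, $V$ heavily penalizes one oscillating output. Once that output is large, a state-dependent weight can wait for it to cross zero. Two trajectories a quarter period apart never cross zero together, so constant weights must wait for the amplitude to decay.

## 4 Complexity of Finding the Shortest Horizon

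For a quadratic $V$, constant weights can be found from an LMI. One might hope that another tractable test avoids the factor $1/\alpha$. To make this precise, take as input a rational Schur stable matrix $F$, a rational $P\succ0$, and integers $M$ and $1/\alpha\ge2$ written in unary. Let $V(x)=x^\top Px$. The problem $\mathrm{Gap}(R)$ is to distinguish between two cases:

- $V$ is an $(M,\alpha)$-certificate;
- $M^*>RM$, so that even state-dependent weights with no margin fail at every horizon up to $RM$.

**Theorem 4.1 (Near-Optimality of Constant Weights).**

(a) $\mathrm{Gap}(1+2\alpha^{-1}\ln M)$ can be solved in polynomial time.

(b) For every fixed $\epsilon\in(0,1)$, $\mathrm{Gap}(\alpha^{-1+\epsilon})$ cannot be solved in polynomial time unless $\mathrm P=\mathrm{NP}$.

(c) For every fixed integer $a\ge1$, no polynomial-time algorithm with input $(F,P)$ approximates $M^*$ within a factor $2^{n^a}$ unless $\mathrm P=\mathrm{NP}$.

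Appendix D gives the proof. The reduction stores the constraints of a Max-Cut instance in a cyclic shift and adds an arbitrarily slow drift. A large cut yields a state at which the drift raises $V$ and no earlier step offers a decrease. Stability of these systems is evident from their eigenvalues, so the difficulty lies entirely in the horizon.

## 5 Nonlinear Systems: Discounted Value Functions

If $V$ is the value function of a policy with discount $\gamma$ and nonnegative stage cost, the Bellman equation gives
$$V(f(x))\le\gamma^{-1}V(x).\tag{7}$$
Let $N_\gamma(M,\alpha)$ be the worst-case horizon over all pairs satisfying (7).

**Theorem 5.1 (Horizon for Nonlinear Value Functions).** Let $M\ge2$ and $\alpha,\gamma\in(0,1)$. Define
$$\Gamma=\frac1M\sum_{j=0}^{M-1}\gamma^{-j},\qquad k_0=\left\lfloor\frac{\ln\Gamma}{\lambda}\right\rfloor.$$
Then
$$k_0M<N_\gamma(M,\alpha)\le(k_0+2)M.$$
Equal weights on the last $M$ steps achieve the upper bound for every system in the class. The lower bound holds for a globally Lipschitz, positively homogeneous system on $\mathbb R^3$ whose value function is $|x|^2$.

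The proof is in Appendix E. For fixed $\alpha$ and $\gamma$, the theorem gives
$$N_\gamma(M,\alpha)=(1+o(1))\frac{M^2\ln(1/\gamma)}{\lambda},$$
in contrast with (6). Unlike in Theorem 3.1, the loss is unbounded as $\alpha\to0$ already for $M=2$.

**Example 5.2.** Take $M=15$ and $\alpha=0.02$, as in the pendulum experiment of Long et al., and let $\gamma=0.99$. Then $\Gamma\approx1.074$ and $k_0=3$. A certificate satisfying (7) can always be frozen at horizon $75$, and some such certificates cannot be frozen at horizon $45$.

## 6 Conclusion, Limitations, and Future Work

In the worst case, freezing the weights multiplies the horizon by a factor of order $\ln M/\alpha$ for linear systems. For nonlinear value functions and large $M$, the factor has order $M\ln(1/\gamma)/\alpha$. Even for linear systems, no polynomial-time test removes a fixed power of $1/\alpha$ from this loss unless $\mathrm P=\mathrm{NP}$.

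One constant remains undetermined. For quadratic certificates with $\alpha$ polynomially small in $M$, or smaller, the leading terms of (3) and (4) differ by a factor of at most two. We expect (4) to be the correct one but have not proved it. Our results also concern a fixed function $V$ satisfying the decrease condition globally. They do not cover retraining $V$ after freezing, or certificates on a bounded region. Comparing the regions of attraction certified by the two kinds of weights is a natural next step.

## References

- A. A. Ahmadi and P. A. Parrilo. Non-monotonic Lyapunov functions for stability of discrete time nonlinear and switched systems. *IEEE CDC*, 2008.
- K. Ball. The plank problem for symmetric bodies. *Inventiones Mathematicae*, 104, 1991.
- A. Fürnsinn, C. Ebenbauer, and B. Gharesifard. Relaxed feasibility and stability criteria for flexible-step MPC. *IEEE Control Systems Letters*, 7, 2023.
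- A. Fürnsinn, C. Ebenbauer, and B. Gharesifard. Flexible-step MPC for switched linear systems with no quadratic common Lyapunov function. arXiv:2404.07870, 2024.
- M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.
- R. Geiselhart, R. H. Gielen, M. Lazar, and F. R. Wirth. An alternative converse Lyapunov theorem for discrete-time systems. *Systems & Control Letters*, 70, 2014.
- K. Long, J. Cortés, and N. Atanasov. Certifying stability of reinforcement learning policies using generalized Lyapunov functions. *NeurIPS*, 2025.
- Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM Journal on Optimization*, 18, 2007.
- J. Merryfield and J. D. Stein. A generalization of the Banach contraction principle. *Journal of Mathematical Analysis and Applications*, 273, 2002.
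- V. Müller and J. Vršovský. Orbits of linear operators tending to infinity. *Rocky Mountain Journal of Mathematics*, 39, 2009.
- R. Siegelmann, F. Paganini, and E. Mallada. Stability analysis and data-driven verification via recurrent Lyapunov functions. arXiv:2608.26447, 2026.
- Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Mathematical Programming*, 47, 1990.

## A Proof of Theorem 3.1 and Verification of Example 3.2

*Short horizons.* The cases $M=1$ and $n=1$ are immediate. For $M=2$, we use the lemma of Yuan (1990): if two real quadratic forms have a nonnegative pointwise maximum, then some convex combination of them is positive semidefinite. Apply it to $\theta V(x)-V(Fx)$ and $\theta V(x)-V(F^2x)$.

*Planar systems.* Change coordinates so that $P=I$, and put $a_j(X)=\operatorname{tr}(F^jX(F^j)^\top)$. By the minimax theorem,
$$\min_{\sigma\ge0,\ \sum\sigma_j=M}\Big\|\frac1M\sum_j\sigma_j(F^j)^\top F^j\Big\|_2=\max_{X\succeq0,\ \operatorname{tr}X=1}\ \min_{1\le j\le M}a_j(X).$$
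Let $X$ attain the maximum. The symmetric $2\times2$ matrices form a three-dimensional space, so there is a symmetric $Y\ne0$ with $\operatorname{tr}Y=\operatorname{tr}(FY)=0$. Choose its sign so that $a_1(Y)\ge0$. By Cayley–Hamilton, $F^j=b_jF+c_jI$ for real $b_j,c_j$. Hence $a_j(Y)=b_j^2a_1(Y)\ge0$ for all $j$.

Since $Y$ is indefinite, some $s\ge0$ makes $X+sY$ positive semidefinite and singular. Its trace is one, so it equals $xx^\top$ with $|x|=1$. By (2), $\min_ja_j(X)\le\min_j|F^jx|^2\le\theta$. ∎

*The certificate in Example 3.2.* Let $U(z,w)=(e^{2\pi i/3}z,w)$ and $D_t(z,w)=e^{-t/40}(z,e^{-t}w)$. Then $F^j=U^jD_{jh}$ and
$$\frac{d}{dt}V(D_tx)\Big|_{t=0}=E(x)-\frac{V(x)}{20},\qquad E(z,w)=-2w(\operatorname{Re}z+4w).$$

We claim that $E(x)<V(x)/38$ whenever $x\ne0$ and $V(Ux),V(U^2x)\ge V(x)$. We may assume $E(x)>0$ and rescale to $x=(-u+iv,1)$ with $u>4$. The two hypotheses become
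$$\big|u/2+1\pm\sqrt3\,v/2\big|\ge u-1.$$
Since $u/2+1<u-1$, they force $u/2+1-\sqrt3|v|/2\le-(u-1)$, which gives $v^2\ge3u^2$. Therefore
$$V(x)-38E(x)\ge5u^2-78u+308>0,$$
because the discriminant is $-76$. This proves the claim.

By compactness, there is $\eta>0$ such that $\min\{V(Ux),V(U^2x)\}\le1-\eta$ on the set $\{V=1,\ E\ge1/38\}$. On that set, $\min\{V(Fx),V(F^2x)\}\le1-\eta+O(h)$. On the rest of $\{V=1\}$,
$$V(F^3x)\le1-3h\big(\tfrac1{20}-\tfrac1{38}\big)+O(h^2).$$
Both bounds are at most $1-h/20$ for small $h$.

*The obstruction in Example 3.2.* The states $x^\pm=(-8\pm6i,1)$ have $V=152$ and $E=8>152/20$, so $V(D_tx^\pm)$ initially increases. For $j=1,2$, the mean of $V(U^jx^\pm)$ is $155$. Hence there is $t_0>0$ such that the mean of $V(U^jD_tx^\pm)$ is at least $152$ for all $j$ and all $0\le t\le t_0$. Lemma 2.3(b) gives $N^*>t_0/h$. ∎

## B Proof of Theorem 3.3

We use the following case of the plank theorem (Ball, 1991). *If $\phi_1,\dots,\phi_M$ are linear functionals of norm one on a finite-dimensional real normed space, there is $x$ with $\|x\|\le1$ and $|\phi_j(x)|\ge1/M$ for all $j$.*

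Let $k=\lfloor2\ln M/\lambda\rfloor+1$, so that $\theta^{k/2}<1/M$. Define the window
$$I_k=\{(k-1)M+1,\dots,kM\}.$$
For any $x$, the last return time $\tau_m\le kM$ lies in $I_k$ and has $m\ge k$. Thus
$$\min_{j\in I_k}\|F^jx\|\le\theta^{k/2}<1/M\qquad\text{whenever }\|x\|\le1.\tag{8}$$

Suppose that the induced norms satisfy $\|F^j\|\ge1$ for all $j\in I_k$. Choose functionals $\psi_j$ of norm one such that $\psi_j\circ F^j$ has norm $\|F^j\|$. Apply the plank theorem to the $M$ functionals $\psi_j\circ F^j/\|F^j\|$. It gives a point of the unit ball with $\|F^jx\|\ge|\psi_j(F^jx)|\ge1/M$ for all $j\in I_k$, contradicting (8). So $\|F^j\|<1$ for some $j\le kM$. ∎

## C Proof of Theorem 3.4

Throughout, $M$ exceeds a sufficiently large absolute constant unless stated otherwise. Set $\varepsilon=1/\ln M$ and $p=\lceil\varepsilon^2M\rceil$. The quadratic examples have the form
$$F(z,w)=\rho\,(e^{i\varphi}z,\ \mu w),\qquad V(z,w)=\Lambda(\operatorname{Re}z+w)^2+|z|^2+w^2.\tag{9}$$
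With $y_j=\operatorname{Re}(e^{ij\varphi}z)+\mu^jw$, we have
$$V(F^jx)=\rho^{2j}\big(\Lambda y_j^2+|z|^2+\mu^{2j}w^2\big).\tag{10}$$

**Lemma C.1 (A Two-State Obstruction).** If $\Lambda\ge16$ and $0\le\mu\le\rho^2<1$, then the pair (9) satisfies
$$N^*>\frac{\ln(\Lambda/6)}{\ln(\rho^{-2})}.$$

*Proof.* Let $u=1+4/\Lambda$ and $x^\pm=(-u\pm iu,1)$. The mean of $y_j^2$ over these two states is
$$|\mu^j-ue^{ij\varphi}|^2\ge(u-\mu^j)^2,$$
with equality at $j=0$. Define $\psi(s)=\Lambda(u-s)^2+2u^2+s^2$. This function decreases on $[0,1]$, and the mean of $V(x^\pm)$ is $\psi(1)\le6$.

Put $r=\rho^{2j}$. Since $\mu^j\le r$, the mean of $V(F^jx^\pm)$ is at least $r\psi(r)$. Expanding gives
$$\psi(r)-\psi(1)\ge(1-r)\big(\Lambda(1-r)+6\big).$$
Consequently,
$$r\psi(r)-\psi(1)=r\big(\psi(r)-\psi(1)\big)-(1-r)\psi(1)\ge(1-r)^2(\Lambda r-6).$$
This is nonnegative while $r\ge6/\Lambda$, and Lemma 2.3(b) applies. ∎

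### C.1 Quadratic Certificates with $\alpha\ge1/M$

Choose
$$\varphi=\pi/p,\qquad\mu=e^{-1/p},\qquad\Lambda=\varepsilon\lambda p^2/4,\qquad\rho^{2(M-p)}=e^{-(1+\varepsilon)\lambda}.$$
As $j$ runs through $M-p+1,\dots,M$, the angles $j\varphi$ cover all multiples of $\pi/p$ modulo $\pi$. One of these $j$ therefore has $|\operatorname{Re}(e^{ij\varphi}z)|\le\pi|z|/(2p)$. Also $\mu^j\le1/p$, because $M/p\sim\ln^2M$. By Cauchy–Schwarz, $y_j^2\le4(|z|^2+w^2)/p^2$. Then (10) gives
$$V(F^jx)\le e^{-(1+\varepsilon)\lambda}(1+\varepsilon\lambda)(|z|^2+w^2)\le\theta V(x),$$
so $V$ is an $(M,\alpha)$-certificate.

We have $\Lambda\ge\varepsilon^5\alpha M^2/4\ge16$ and $\mu\le\rho^2$. Lemma C.1 yields
$$N^*>\frac{(M-p)\ln(\Lambda/6)}{(1+\varepsilon)\lambda}\ge\frac M\lambda\big(\ln(\alpha M^2)-C\ln\ln M\big).$$

### C.2 Quadratic Certificates with $\alpha\le1/M$

Choose
$$\varphi=2\pi/M,\qquad\mu=\rho^2=e^{-(1+\varepsilon)\lambda/M},\qquad\Lambda=\varepsilon M/20.$$
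Let $h=1-\mu^M$. Then $h\le2\lambda\le4/M$, so $(\Lambda+1)h\le1$. Substituting $y_M=y_0-hw$ in (10) gives
$$V(F^Mx)\le e^{-(1+\varepsilon)\lambda}\big(V(x)-h(2\Lambda y_0w+w^2)\big).\tag{11}$$
We verify (2) in three cases.

**Case 1: $y_0w\ge0$.** Inequality (11) gives $V(F^Mx)\le\theta V(x)$.

**Case 2: $\Lambda^2y_0^2\le\varepsilon|z|^2/2$.** Here
$$-h(2\Lambda y_0w+w^2)\le h\Lambda^2y_0^2\le\varepsilon\lambda V(x),$$
and (11) again gives $V(F^Mx)\le\theta V(x)$.

**Case 3: neither condition holds.** Replacing $x$ by $-x$ if necessary, assume $y_0<0<w$. Then
$$w<-\operatorname{Re}z\le|z|,\qquad\Lambda y_0^2>10|z|^2/M.$$
The numbers $\operatorname{Re}(e^{ij\varphi}z)$ for $0\le j<M$ sum to zero, so $y_j\ge0$ for some $1\le j<M$. For the first such $j$,
$$|y_j|\le|y_j-y_{j-1}|\le(\varphi+1-\mu)|z|\le7|z|/M.$$
Hence $V(F^jx)\le|z|^2+w^2+3|z|^2/M$. On the other hand, $\theta\ge1/2$ and $\alpha\le1/M$ give
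$$\theta V(x)\ge\tfrac12\Lambda y_0^2+|z|^2+w^2-2\alpha|z|^2\ge|z|^2+w^2+3|z|^2/M.$$

Thus $V$ is an $(M,\alpha)$-certificate, and Lemma C.1 yields
$$N^*>\frac{M\ln(\Lambda/6)}{(1+\varepsilon)\lambda}\ge\frac M\lambda\big(\ln M-C\ln\ln M\big).$$
Together with Section C.1, this proves (4) for large $M$.

### C.3 General Norms

Take $F$ as in (9) with $\varphi=\pi/p$, $\mu=0$ and $\rho^{2(M-p)}=\theta$. Let
$$V(z,w)=\max\{\Lambda(\operatorname{Re}z+w)^2,\ |z|^2\},\qquad\Lambda=(2p/\pi)^2.$$
This is the square of a norm. At the step $j$ selected in Section C.1, we have $V(F^jx)=\rho^{2j}|z|^2\le\theta V(x)$.

The states $(1,-1)$ and $(i,0)$ both have $V=1$. After $j\ge1$ steps, their values sum to at least $\rho^{2j}\Lambda$. Lemma 2.3(b) gives $N^*>(M-p)\ln(\Lambda/2)/\lambda$, which proves (5) for large $M$.

Enlarging $C$ extends (4) and (5) to all $M\ge3$. This proves part (b).

### C.4 Uniform Order

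The upper bound in (a) follows from (3). For $M$ above an absolute constant, the lower bound follows from (4). For the remaining $M\ge3$, it suffices to show $N_{\rm quad}(M,\alpha)\ge c'/\alpha$ with $c'>0$. For small $\alpha$, this follows from Example 3.2, since a $(3,\alpha)$-certificate is also an $(M,\alpha)$-certificate. For $\alpha$ bounded away from zero, it follows from $N^*\ge1$.

### C.5 Realization as a Discounted LQR Problem

For the pairs (9), the triangle inequality gives
$$\sqrt{V(Fx)}\le\sqrt{V(x)}+\sqrt\Lambda\,|y_1-y_0|\le\big(1+\sqrt\Lambda(\varphi+1-\mu)\big)\sqrt{V(x)}.$$
In Sections C.1 and C.2, $\sqrt\Lambda(\varphi+1-\mu)\to0$ as $M\to\infty$, uniformly in $\alpha$.

Write $V(x)=x^\top Px$ and fix $\nu>0$ with $(1+\nu)\gamma<1$. Consider the dynamics $x^+=Ax+Bu$ and stage cost $x^\top Qx+u^\top Ru$, where
$$A=(1+\nu)F,\qquad B=I,\qquad R=\frac\gamma\nu P,\qquad Q=P-(1+\nu)\gamma F^\top PF.$$
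The growth estimate shows that $Q\succ0$ for $M\ge M_0(\gamma)$.

The expression $u^\top Ru+\gamma V(Ax+u)$ is minimized at $u=-\nu Fx$, with value $(1+\nu)\gamma V(Fx)$. So $P$ solves the discounted Riccati equation, and the resulting closed loop is $F$. The positive definite solution is unique because $B=I$ and $Q,R\succ0$. Hence $V$ is the optimal value function. ∎

## D Proof of Theorem 4.1

*Part (a).* Find the least $k$ with $M^2\theta^k<1$. In exact arithmetic, test whether $P-(F^j)^\top PF^j\succ0$ for some $j\le kM$. This takes polynomial time. By Theorem 3.3, the test succeeds for every $(M,\alpha)$-certificate. Whenever it succeeds, $M^*\le kM\le(1+2\alpha^{-1}\ln M)M$.

For (b) and (c), we reduce from unweighted Max-Cut, which is NP-complete (Garey et al., 1976). Take a simple graph with $d\ge2$ vertices and Laplacian $\Delta$, and an integer $1\le m\le d^2/2$. Call a cut *large* if it has at least $m$ edges.

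*Quadratic constraints.* For $u\in\mathbb R^d$ with coordinates $u(j)$, define
$$b_j(u)=\frac{|u|^2}d-u(j)^2\quad(1\le j\le d),\qquad b_{d+1}(u)=\frac{u^\top\Delta u-4m|u|^2/d}{2d}.$$
Since $0\preceq\Delta\preceq dI$, each form satisfies $|b_j(u)|\le|u|^2$. The sign vector $s$ of a large cut has $b_j(s)\ge0$ for all $j$.

Let $\delta=1/(2d^4)$. If there is no large cut, we claim that $\min_jb_j(u)\le-\delta|u|^2$ for all $u$. Otherwise some unit vector has $b_j(u)>-\delta$ for all $j$. The first $d$ inequalities and $|u|=1$ imply $|u(j)^2-1/d|\le d\delta$. Hence $|u-s/\sqrt d|\le d^2\delta$ for some sign vector $s$, and
$$b_{d+1}(s/\sqrt d)>-\delta-2d^2\delta>-2/d^2.$$
But $b_{d+1}(s/\sqrt d)=2(\mathrm{cut}(s)-m)/d^2\le-2/d^2$, a contradiction.

Set $g=\delta/4$ and $q_j(u)=(1+g)|u|^2+b_j(u)/2$. Then $|u|^2/2\le q_j(u)\le2|u|^2$, and:

- a large cut $s$ has $q_j(s)\ge(1+g)|s|^2$ for all $j$;
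- if there is no large cut, then $\min_jq_j(u)\le(1-g)|u|^2$ for all $u$.

*The system.* Let $M=d+2$. The state consists of blocks $(u_j,v_j)\in\mathbb R^d\times\mathbb R^d$ for $0\le j<M$, so $n=2dM$. Define
$$V(x)=|u_0|^2+|v_0|^2+\frac12\sum_{j=1}^{M-1}\big(q_j(u_j)+3q_j(v_j)\big).$$
Then $|x|^2/4\le V(x)\le3|x|^2$.

All constants in the $O(\cdot)$ terms below are absolute. Let $1/\kappa$ be a sufficiently large absolute integer, and set
$$\eta=\kappa g^2,\qquad\alpha_0=\kappa\eta^2/2.$$
For a rational $\alpha\in(0,\alpha_0]$, let $h=2\alpha/(M\eta)$. Then $Mh\le\kappa\eta$.

Let $U$ move block $j$ to block $j+1$ modulo $M$. Let $G$ act on every block by
$$(u,v)\mapsto\big(-u+2(1+\eta)v,\ -v\big).$$
The two maps commute. Thus all eigenvalues of $F=U(I+hG)$ have modulus $1-h$, and $F$ is Schur stable.

For $t=jh\le1$, we have $(I+hG)^j=I+tG+O(t^2)$. So, when $V(x)=1$,
$$V(F^jx)=V(U^jx)+O(t),\tag{12}$$
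$$V(F^jx)=1+tE(x)+O(t^2)\quad\text{if }M\text{ divides }j.\tag{13}$$
Here $E$ is the derivative of $V$ along $G$. Direct calculation gives
$$E(x)=-2|u_0-v_0|^2-\sum_{j\ge1}\big(q_j(u_j-v_j)+2q_j(v_j)\big)+\eta\Big(4u_0^\top v_0+2\sum_{j\ge1}q_j(u_j,v_j)\Big),\tag{14}$$
where $q_j(\cdot,\cdot)$ is the associated bilinear form.

Let $\mathcal L$ be the subspace on which $u_0=v_0$ and all other blocks vanish. On $\mathcal L$,
$$V(x)=2|u_0|^2,\qquad V(U^jx)=2q_j(u_0)\quad(1\le j<M),\qquad E(x)=2\eta V(x).\tag{15}$$

**Case 1: there is no large cut.** Let $V(x)=1$. If $E(x)\le-\eta$, then (13) and $Mh\le\kappa\eta$ give
$$V(F^Mx)\le1-Mh\eta/2=1-\alpha.$$
If $E(x)>-\eta$, then (14) shows that $x$ is within distance $O(\sqrt\eta)$ of $\mathcal L$. Apply (15) at the nearest point of $\mathcal L$, and then use (12). For some $1\le j<M$, this gives
$$V(F^jx)\le1-g+O(\sqrt\eta)+O(Mh)\le1-g/2\le1-\alpha.$$
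So $V$ is an $(M,\alpha)$-certificate.

**Case 2: there is a large cut $s$.** Take $x\in\mathcal L$ with $u_0=s/\sqrt{2d}$. Then $V(x)=1$ and $E(x)=2\eta$. Moreover, $V(U^jx)\ge1+g$ unless $M$ divides $j$. By (12) and (13), $V(F^jx)\ge1$ whenever $jh\le\kappa\eta$. Therefore
$$M^*>\kappa\eta/h=M\alpha_0/\alpha.$$

**Conclusion.** For (b), choose $\alpha=\alpha_0^{\lceil1/\epsilon\rceil}$. Then $1/\alpha$ is an integer bounded by a polynomial in $d$, and $\alpha_0/\alpha\ge\alpha^{-1+\epsilon}$.

For (c), choose $\alpha=2^{-2n^a}\alpha_0$. The matrices still have polynomial bit length, and the two cases give $M^*\le M$ and $M^*>2^{2n^a}M$. An approximation within a factor $2^{n^a}$ would distinguish them. ∎

## E Proof of Theorem 5.1

Write $L=1/\gamma$.

*Upper bound.* Let $k=k_0+2$ and use the window $I_k$ of Appendix B. Fix $x\ne0$. The *age* $a(j)$ of a time $j$ is its distance from the last return time at or before $j$, so $0\le a(j)\le M-1$. Since $\tau_{k-1}\le(k-1)M$, Lemma 2.3(a) and (7) give
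$$V(x_j)\le\theta^{k-1}L^{a(j)}V(x)\qquad(j\in I_k).$$

The window contains a return time. Suppose that $q$ of its elements precede the first one. Their ages are distinct, so in decreasing order they are at most $M-1,\dots,M-q$. The remaining ages are, in time order, at most $0,1,\dots,M-q-1$. Hence
$$\frac1M\sum_{j\in I_k}V(x_j)\le\theta^{k_0+1}\Gamma\,V(x)<V(x).$$

*The extremal system.* For $z\ne0$, let $\chi(z)=1$ if $|\arg z|\le\pi/M$ and $\chi(z)=0$ if $|\arg z|\ge2\pi/M$. In between, interpolate linearly in $|\arg z|$. Set $f(0,w)=0$ and
$$f(z,w)=\Big(\sqrt{1-\alpha\chi(z)}\;e^{2\pi i/M}z,\ \ (1-\chi(z))\min\big\{\sqrt{(L-1)|z|^2+Lw^2},\ L^{M/2}|z|\big\}\Big).$$
This map is positively homogeneous. Each component is a Lipschitz function of $z/|z|$ times a Lipschitz function bounded by a constant multiple of $|z|$. It follows that $f$ is globally Lipschitz.

Let $V=|z|^2+w^2$. The formula for $f$ gives $V(f(x))\le LV(x)$. If $z\ne0$, one of the states $x_0,\dots,x_{M-1}$ has $\chi=1$. The next state has second component zero and first component of squared modulus at most $\theta|z|^2$. If $z=0$, then $x_1=0$. So $V$ is an $(M,\alpha)$-certificate.

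The stage cost $\ell=V-\gamma V\circ f$ is nonnegative. Since $V$ is bounded along each trajectory, the sum $\sum_j\gamma^j\ell(x_j)$ telescopes to $V(x)$. Thus $V$ is a discounted value function.

*Lower bound.* The claim is trivial if $k_0=0$, so assume $k_0\ge1$. Consider the states
$$x^r=(e^{-2\pi i(r-1)/M},0),\qquad1\le r\le M.$$
Along the trajectory of $x^r$, we have $\chi=1$ at times congruent to $r-1$ modulo $M$, and $\chi=0$ at all other times. By induction, the first entry attains the minimum in the definition of $f$, and
$$V(f^j(x^r))=\begin{cases}L^j,&j<r,\\ \theta^{b+1}L^a,&j=r+bM+a,\quad b\ge0,\ 0\le a<M.\end{cases}$$

Let $m_j$ be the mean of these values over $r$, so $m_0=1$. For $M\le j\le k_0M$, the exponent $a$ takes each value in $\{0,\dots,M-1\}$ once, and $b+1\le k_0$. Thus $m_j\ge\theta^{k_0}\Gamma\ge1$.

For $0\le j\le M$,
$$m_j=\frac1M\Big(\theta\sum_{a=0}^{j-1}L^a+(M-j)L^j\Big).$$
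For $j<M$, it follows that
$$m_{j+1}-m_j=\frac{L^j}M\big((M-j-1)(L-1)-\alpha\big).$$
These differences change sign at most once, from positive to negative. Hence $m_j\ge\min\{m_0,m_M\}=1$ on this range as well. Lemma 2.3(b) now gives $N^*>k_0M$. ∎
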